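# When Does Population Based Incremental Learning with Margins Optimize Unimodal Functions in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

This paper asks whether the population based incremental learning algorithm (PBIL), with the usual margins $1/n$, optimizes every unimodal function with polynomially many values in polynomial time. Its dynamical system suggests that it should when the learning rate $\alpha$ is near zero. We prove that the guarantee holds for large learning rates and fails for small ones.

Suppose that $\mu$ of $\lambda$ individuals are selected. If $\mu=1$, $\lambda=n^{\Theta(1)}$, and $\alpha>(\sqrt5-1)/2$ is fixed, the guarantee holds however ties are broken, and in this statement the constant cannot be lowered. If $\mu/\alpha$ is large, an explicit unimodal function with $O(n^2)$ values requires $\exp(\Omega(\min\{\mu/\alpha,\,n/\ln n\}))$ evaluations, for every $\lambda$. If $\mu$ and $\alpha$ are fixed, with $\mu\ge2$ or $\alpha<1/2$, the guarantee fails for every polynomially bounded $\lambda$. The last two results use random tie-breaking.

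## 1. Introduction

Estimation of distribution algorithms (EDAs) were introduced to solve problems on which simpler heuristics fail. A more basic question is whether they retain the abilities of those heuristics. A hill climber optimizes any unimodal function of $n$ bits with $d$ values in $O(nd)$ evaluations.

González, Lozano, and Larrañaga [1] studied PBIL [2] through a discrete dynamical system. They proved that the stable points of the search space are exactly the local optima. From this they inferred that PBIL converges to the optimum of a unimodal function when $\alpha$ is near zero. Their analysis is local and gives no time bound. Later runtime analyses treat particular functions. To our knowledge, the hill climber's guarantee has not been established for any fixed $\alpha<1$, nor refuted for the small learning rates and large populations that are usually recommended.

We study this question for PBIL with margins, which prevent the permanent loss of a bit value. Put $\alpha_*=(\sqrt5-1)/2\approx0.618$.

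- **Large learning rates succeed.** Let $\mu=1$, $\lambda=n^{\Theta(1)}$, and fix $\alpha>\alpha_*$. On every function, PBIL soon resamples its previous winner with overwhelming probability. It therefore reaches a local optimum in polynomial time whenever there are polynomially many fitness values (Theorem 1).
- **Small learning rates fail.** When $\mu/\alpha$ is large, PBIL needs $\exp(\Omega(\min\{\mu/\alpha,n/\ln n\}))$ evaluations on an explicit unimodal function with $O(n^2)$ values. One function defeats all settings with $\mu/\alpha\ge n/\ln n$ (Theorem 2).
- **Most fixed settings fail too.** Fix $\mu$ and $\alpha$ with $\mu\ge2$ or $\alpha<1/2$. For each polynomially bounded $\lambda$, some unimodal function with polynomially many values needs $\exp(n^{\Omega(1)})$ generations (Theorem 3).
- **The constant in Theorem 1 is optimal.** For every fixed $\alpha<\alpha_*$, its conclusion fails for $\lambda=\lceil\sqrt n\rceil$ and a suitable tie-breaking rule (Theorem 4).

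With random tie-breaking, the only fixed parameters left undecided are $\mu=1$ and $1/2\le\alpha\le\alpha_*$. We also leave open the case where $\mu/\alpha$ is unbounded but $O(\ln n)$. Our results concern running time and do not contradict the stability theorem of [1].

Section 2 defines the algorithm and section 3 discusses earlier work. Section 4 treats large learning rates, section 5 small ones, and section 6 the remaining fixed parameters. Section 7 concludes.

## 2. The algorithm and the functions

We maximize $f:\{0,1\}^n\to\mathbb R$. Write $|\mathbf y|$ for the number of ones in $\mathbf y$. A vector of frequencies $\mathbf p$ samples $\mathbf y$ with probability

$$q_{\mathbf y}(\mathbf p)=\prod_i p_i^{y_i}(1-p_i)^{1-y_i}.$$

Let $\Pi$ move each component to the nearest point of $[1/n,1-1/n]$. Figure 1 gives the algorithm. The case $\alpha=1$ is the univariate marginal distribution algorithm (UMDA).

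> Set $\mathbf p^{(0)}=(1/2,\dots,1/2)$. For $t=0,1,\dots$:
>
> 1. Sample $\lambda$ individuals independently from $\mathbf p^{(t)}$.
> 2. Select the $\mu$ best, $\mathbf y_1,\dots,\mathbf y_\mu$.
> 3. Set $\mathbf p^{(t+1)}=\Pi\big((1-\alpha)\mathbf p^{(t)}+\frac\alpha\mu\sum_j\mathbf y_j\big)$.

Figure 1. PBIL with margins.

Ties are broken uniformly at random unless stated otherwise. When $\mu=1$, the selected individual is the *winner*. Throughout, $n$ is sufficiently large, $L=\ln\lambda$, and $h(p)=p(1-p)$.

**Definition 1.** A function is *unimodal* if it has a unique maximum and every other point has a strictly better Hamming neighbor.

**Definition 2.** The *neutral chain* moves from $p$ to $\Pi((1-\alpha)p+\alpha B/\mu)$, where $B$ is binomial with parameters $\mu$ and $p$.

If selection ignores a set of bits, their frequencies evolve as independent neutral chains.

## 3. Previous approaches to convergence and running time

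Höhfeld and Rudolph [3] studied the convergence of PBIL on linear functions. The approach of [1] was carried over to the compact genetic algorithm in [4]. Shapiro [5] showed that the learning rate must scale with the problem in order to control random drift.

Runtime theory is surveyed in [6]. Polynomial bounds for PBIL are known on benchmarks such as OneMax, LeadingOnes, and BinVal [7, 8]. Exponential lower bounds are known when $\mu=1$ and $\lambda/\alpha$ is at most a small multiple of $\ln n$ [7]. They are also known for UMDA on a deceptive function [9], which is not unimodal.

General bounds for unimodal functions are known for the $(1+1)$ evolutionary algorithm [10] and for ant systems that store their best solution [11]. They are also known for the $(1,\lambda)$ evolutionary algorithm [12], which is PBIL with $\mu=\alpha=1$. All of these can readily reproduce a good solution. For $\alpha<1$, PBIL samples a mixture of the bits of earlier solutions, and this property is in doubt.

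We use the fitness-level method of [10] and the comparison with a neutral bit of Doerr and Zheng [13]. We also use the Fourier argument behind small-bias distributions [14] and the idea of long paths [15].

## 4. Large learning rates

The following lemma makes no reference to a function.

**Lemma 1.** Let $\mu=1$. Fix $\alpha\in(\alpha_*,1]$ and

$$0<\delta<1-\frac{\ln\alpha}{\ln(1-\alpha^2)},$$

where the quotient is read as zero for $\alpha=1$. There are $c_1,C_1>0$ such that the following holds for all sufficiently large $\lambda$. Whatever rule chooses the winner $\mathbf y^{(t)}$ among the samples, for $t\ge C_1(\ln n+\ln L)$,

$$P\big(q_{\mathbf y^{(t)}}(\mathbf p^{(t+1)})<\lambda^{\delta-1}\big)\le e^{-c_1L\ln L}.$$

*Proof.* For $\alpha=1$ the resampling probability is at least $1/4$. Otherwise put $\rho=1-\alpha^2$ and $\kappa=\ln(1/\rho)$, and choose $\eta>0$ with

$$(1+\eta)(1+2\eta)\ln(1/\alpha)<(1-\delta)\kappa.$$

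Let $\mathbf p'$ result from updating $\mathbf p$ with one unselected sample. Its components are independent. Since $\Pi$ moves each by at most $1/n$,

$$\mathsf E\,h(p_i')\le\rho h(p_i)+1/n. \tag{1}$$

The winner is one of $\lambda$ samples. Hence, for every $\Psi\ge0$,

$$\mathsf E[\Psi(\mathbf p^{(t+1)})\mid\text{past}]\le\lambda\,\mathsf E\,\Psi(\mathbf p'). \tag{2}$$

*Step 1: a crude bound.* Put $H_t=\sum_i h(p_i^{(t)})$. We have $e^x\le1+e^{1/4}x$ on $[0,1/4]$, and $e^{1/4}\rho<0.8$. Equations (1) and (2) and Jensen's inequality give

$$\ln\mathsf E e^{H_{t+1}}\le L+1.3+0.8\ln\mathsf E e^{H_t}.$$

Thus $\mathsf E e^{H_t}\le\lambda^6$ for $t\ge5\ln n$. Define

$$u_N(t)=\mathsf E\sum_{|I|=N}\prod_{i\in I}h(p_i^{(t)}).$$

The sum is at most $e^{H_t}$, so $u_N(t)\le\lambda^6$ for all $N$ at these times.

*Step 2: few bits can remain undecided.* Expanding the products and using (1) and (2),

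$$u_N(t+1)\le\lambda\sum_{j=0}^N\frac{\rho^{N-j}u_{N-j}(t)}{j!}. \tag{3}$$

Let $N_0=\lceil(1+\eta)L/\kappa\rceil$. Suppose that for some $t\ge5\ln n$ and $1\le z\le\eta\rho L$,

$$u_N(t)\le\lambda^6z^{N_0-N}\quad\text{for all }N. \tag{4}$$

Then (3) gives

$$u_N(t+1)\le\lambda^6(z/\rho)^{N_0-N}\cdot\lambda\rho^{N_0}e^{z/\rho}\le\lambda^6(z/\rho)^{N_0-N}.$$

By step 1, equation (4) holds with $z=1$ at every time after $5\ln n$. After $O(\ln L)$ further generations, it therefore always holds with some $z\ge\eta\rho L$.

*Step 3: resampling.* Let $r_i=|y_i^{(t)}-p_i^{(t)}|$ and $R=\sum_i r_i$. Let $D$ be the distance from the winner to a fresh sample of $\mathbf p^{(t)}$. Two independent samples differ at bit $i$ with probability $2h(p_i^{(t)})$. For $N=\lceil(1+2\eta)L/\kappa\rceil$, step 2 therefore gives

$$P(D\ge N)\le\lambda2^Nu_N(t)=e^{-\Omega(L\ln L)}.$$

Given the winner and $\mathbf p^{(t)}$, the variable $D$ has mean $R$ and variance at most $R$. By Chebyshev's inequality, $P(R\ge(1+\eta)N)\le2P(D\ge N)$. Outside this event,

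$$q_{\mathbf y^{(t)}}(\mathbf p^{(t+1)})\ge(1-1/n)^n\prod_i\big(1-(1-\alpha)r_i\big)\ge\frac{\alpha^R}{4}\ge\lambda^{\delta-1}.\ ■$$

An admissible $\delta$ exists exactly when $\alpha>1-\alpha^2$. This is the origin of $\alpha_*$.

**Theorem 1.** Let $\mu=1$. Fix $\alpha,\delta$ as in Lemma 1, an integer $k\ge1$, and $0<c\le A$. Let $n^c\le\lambda\le n^A$. Suppose that the search space is divided into $d\le n^A$ levels, with points in higher levels having larger values of $f$. Suppose that every point outside a set $B$ is within distance $k$ of a point in a higher level.

Then, under any tie-breaking rule and with probability $1-o(1)$, PBIL samples a point of $B$ within

$$O\big((d+\ln n)(1+n^k\lambda^{-\delta})\big)$$

generations.

*Proof.* The failure probability in Lemma 1 is $n^{-\omega(1)}$. Hence, with probability $1-o(1)$, the resampling bound holds throughout the stated period, except during the first $O(\ln n)$ generations.

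When it holds, the winner is resampled except with probability $e^{-\lambda^\delta}$. By the margins, each point within distance $k$ of the winner has probability at least $n^{-k}\lambda^{\delta-1}$. If the winner is outside $B$, the level therefore rises with probability at least $\frac12\min\{1,\lambda^\delta n^{-k}\}$. A union bound excludes decreases, and a Chernoff bound completes the proof. ■

Taking one level per value and $B$ as the set of local optima gives the hill climber's guarantee. The theorem also covers every linear function. After sorting the weights in decreasing order, their partial sums define $n+1$ suitable levels [10].

## 5. Small learning rates and large populations

Put $\Theta=\mu/\alpha$. We first show that margins keep the model diverse when $\Theta$ is large.

**Lemma 2.** There is an absolute $c>0$ such that, for $\Theta\ge2$ and all $t$, the neutral chain started at $1/2$ satisfies

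$$\mathsf E\,h(p^{(t)})\ge c\min\{\Theta/n,\ 1/\ln n\}.$$

*Proof.* Put $a=1/\Theta$, $v=\alpha a\le1/2$, and $b=\max\{a,1/n\}$. Define the nonincreasing function

$$\omega(x)=\frac{\mathbf 1_{x\le5b}}b+\frac1{(x+b)\ln n}.$$

Let $\varphi(0)=\varphi(1)=0$ and $\varphi''(x)=-\omega(\min\{x,1-x\})$. Then $|\varphi'|\le6$ and $0\le\varphi\le12h$.

By symmetry take $1/n\le p\le1/2$, and let $\xi$ be the increment before applying $\Pi$. We have

$$\mathsf E\xi=0,\qquad\mathsf E\xi^2=vh(p),\qquad\mathsf E\xi^4\le3v^2h(p)^2+a^2vh(p)\le2vh(p)(p+a)^2.$$

Thus at least half of the second moment comes from $|\xi|\le2(p+a)$. Concavity and Taylor's formula give

$$\varphi(p)-\mathsf E\varphi(p+\xi)\ge\frac{vp}8\,\omega(3p+2b)\ge vm_0,\qquad m_0=\frac1{48}\min\{\Theta/n,1/\ln n\}.$$

For the last inequality, use the first term of $\omega$ when $p\le b$ and the second otherwise.

The function $V=24h-\varphi$ lies between $12h$ and $24h$. It is symmetric and increases on $[0,1/4]$, so $\Pi$ cannot decrease it. Hence

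$$\mathsf E V(p^{(t+1)})\ge(1-2v)\mathsf E V(p^{(t)})+vm_0.$$

By induction, $\mathsf E V(p^{(t)})\ge m_0/2$. ■

We now define the function. Let $2\le r\le n/\ln n$ and $m=n-r$. Take an $r\times m$ matrix $\mathbf H$ over $\mathbb F_2$ in which every nontrivial combination of rows has at least $\delta_0m$ ones. Here $\delta_0>0$ is an absolute constant. Such matrices can be constructed in polynomial time [16].

Write an individual as $(\mathbf z,\mathbf y)$, with $m$ and $r$ bits. Its *syndrome* is $\mathbf s=\mathbf y+\mathbf{Hz}$.

For $\mathbf z\ne\mathbf 1$, obtain $\mathbf z^+$ by changing the first zero to one. The *route* of $\mathbf z$ goes from $(\mathbf z,\mathbf{Hz})$ to $(\mathbf z^+,\mathbf{Hz}^+)$. It corrects the first half of $\mathbf y$ from left to right, then changes $\mathbf z$, and then corrects the second half of $\mathbf y$. The route of $\mathbf 1$ is the single point $(\mathbf 1,\mathbf{H1})$.

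Give the $j$th point of the route of $\mathbf z$, counting from zero, the label $r+(r+2)|\mathbf z|+j$. Let $f_{n,r}$ be the largest label of a point, or $r-|\mathbf s|$ if it has none.

This function is computable in polynomial time and has $O(rn)$ values. It is unimodal. An unlabeled point is improved by correcting one bit of $\mathbf y$, and a labeled point by following the route of its largest label. Every labeled point has a syndrome that vanishes on one half.

**Theorem 2.** There is an absolute $C$ with the following property. For all $\mu\le\lambda$ and $\alpha\in(0,1]$ with

$$\min\{\mu/\alpha,\ n/\ln n\}\ge Cr,$$

the probability that the optimum of $f_{n,r}$ is among the first $2^{r/4}$ samples is $O(2^{-r/4})$.

*Proof.* Put $T=2^{r/4}$. Until a syndrome vanishes on one half, the run coincides with a run on $r-|\mathbf s|$. We study the latter.

Call the support of a nontrivial combination of rows a *check*. Call $\mathbf p$ *diverse* if $\sum_{i\in I}h(p_i)\ge C_2r/2$ for every check $I$. The absolute constant $C_2$ will be large. By Lemma 2, we can choose $C$ so that under neutral evolution each such sum always has mean at least $C_2r$.

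Suppose that $\mathbf p$ is diverse, and condition a sample on a set $J$ of at most $2r$ bits of $\mathbf z$. Since $|1-2p|\le e^{-2h(p)}$, every nontrivial Fourier coefficient of its syndrome has modulus at most $e^{-C_2r+r}$. By Fourier inversion, for large $C_2$, every syndrome has conditional probability

$$2^{-r}(1\pm\varepsilon),\qquad\varepsilon=2^{-20r}. \tag{5}$$

Modify the run so that, from the first nondiverse vector onward, syndromes are replaced by fresh uniform strings. Then (5) always holds.

Consider the record of the bits in $J$, the syndromes, and the tie-breaking choices. This record determines the frequencies in $J$. By (5), its law has density within $1\pm2T\varepsilon$ of the law obtained with independent uniform syndromes. Under that law the frequencies are independent neutral chains.

Fix a generation and a check $I$. Let $X=\sum_{i\in I}h(p_i)$, with neutral mean $M\ge C_2r$. Under neutral evolution, Bernstein's inequality gives $\mathsf E(X-M)^{2r}\le(C'rM)^r$ for an absolute $C'$. For large $C_2$ this also gives $\mathsf E(X+M)^{2r}\le(3M)^{2r}$.

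Each monomial in $(X-M)^{2r}$ involves at most $2r$ frequencies. In the modified run, therefore,

$$\mathsf E(X-M)^{2r}\le(C'rM)^r+2T\varepsilon(3M)^{2r}.$$

For large $C_2$, Markov's inequality yields

$$P(X<M/2)\le(4C'/C_2)^r+2T\varepsilon\,36^r\le2^{-3r}.$$

A union bound over checks and generations shows that the modification is never used, except with probability $O(2^{-r})$. By (5), the probability that one of the $T$ syndromes vanishes on a half is $O(T2^{-r/2})$. ■

Thus $\mu/\alpha=\omega(\ln n)$ forces superpolynomial time for a suitable $r$. With $r=\lfloor n/(C\ln n)\rfloor$, one function requires $2^{\Omega(n/\ln n)}$ evaluations for all $\alpha\le(\ln n)/n$ and all population sizes.

## 6. Fixed parameters below the threshold

In this section $\mu$ and $\alpha$ are fixed and $\mu\le\lambda\le n^A$. Constants may depend on $\mu$, $\alpha$, and $A$.

The plan is to offer PBIL a sequence of improvements whose mixture makes every good point unlikely. This need happen only with inverse polynomial probability, because it can be repeated along a path.

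**Lemma 3.** For any starting point of the neutral chain and $t\le n^{9/10}$,

$$|\mathsf E p^{(t)}-p^{(0)}|\le t/n,\qquad\mathsf E p^{(t)}\ge\alpha t/(2n).$$

*Proof.* Only $\Pi$ changes the mean, which proves the first bound. For the second, a monotone coupling lets us start at $1/n$. The mean is then $O(n^{-1/10})$ throughout.

At any given time, with probability $1-o(1)$, no selected individual in the current or the preceding $\lceil(\ln n)/\alpha\rceil$ generations carries a one. On this event the chain is at $1/n$ and $\Pi$ adds $\alpha/n$. The upper margin acts with probability $o(1)$. Each step therefore adds $(\alpha-o(1))/n$ to the mean. ■

**Definition 3.** A *trap* is a set $\mathcal T\subseteq\{0,1\}^{\lfloor n/3\rfloor}$ whose elements have *stages* in $\{0,\dots,n\}$. The string $\mathbf 0$ is its only element of stage zero. We require two properties.

- **(T1)** If all frequencies are $1/n$, then $\mathcal T\setminus\{\mathbf 0\}$ has probability at most $n^{-5}/\lambda$.
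- **(T2)** Start PBIL at that vector, with margins $1/n$. Rank by stage, with strings outside $\mathcal T$ last, and use any sample sizes between $\lambda/8$ and $\lambda$. With probability $n^{-O(1)}$, it selects only elements of $\mathcal T$ until, within $O(\ln n)$ generations, it reaches a vector $\mathbf p$ such that
$$\sum_{\mathbf g\in\mathcal T}q_{\mathbf g}(\mathbf p')\le\frac1{\lambda\ln^3n}\quad\text{whenever }\|\mathbf p'-\mathbf p\|_\infty\le\frac{\ln^2n}{n}.$$

**Lemma 4.** Suppose that $\lambda\le200\ln n$ or that a trap exists. Then there is a unimodal function with $n^{O(1)}$ values whose optimum, with probability $1-o(1)$, is not sampled within $\exp(n^{1/20})$ generations.

*Proof.* If $\lambda\le200\ln n$, put $\mathcal T=\{\mathbf 0\}$.

*The function.* Write an individual as $(\mathbf x,\mathbf g,\mathbf z)$, where $\mathbf g$ and $\mathbf z$ have $\lfloor n/3\rfloor$ bits each. Divide $\mathbf x$ into $k=\lceil K\log_2n\rceil$ nearly equal blocks. The constant $K$ is chosen below. Let $\bar{\mathbf x},\bar{\mathbf p}\in[0,1]^k$ denote vectors of block averages.

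Let $\mathbf v_0=\mathbf 0,\dots,\mathbf v_M$, with $M=2^k-1$, be a Gray code, and let $\Gamma$ be the polygonal line through it. Say that $\mathbf x$ is in *room* $j$ if $\bar{\mathbf x}\in[\mathbf v_{j-1},\mathbf v_j)$. One block is then *moving* and all others are constant. The *progress* $w$ is the fraction of the moving block that has its value in $\mathbf v_j$.

Put $\Delta=n^{-1/5}$. An individual with $\mathbf z=\mathbf 0$ and $\mathbf x$ in a room is *valid* in the following cases.

| Zone | Moving block | Condition | Ordered by |
|---|---|---|---|
| 1 | $w<20\Delta$ | $\mathbf g=\mathbf 0$ | $w$ |
| 2 | $w\ge20\Delta$, at least two bits still to change | $\mathbf g\in\mathcal T$ | stage, then $w$ |
| 3 | one bit still to change | none | $-\lvert\mathbf g\rvert$ |

Valid individuals are ordered by room, then by zone, then as in the table. The individual with $\bar{\mathbf x}=\mathbf v_M$ and $\mathbf g=\mathbf z=\mathbf 0$ is also valid, and is the optimum. Below the valid individuals come the invalid ones with $\mathbf x=\mathbf 0$, ordered by $-|\mathbf g|-|\mathbf z|$. The rest come last, ordered by $-|\mathbf x|$.

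There are $O(Mn^2)$ values. A nonoptimal valid individual is improved by advancing the moving block, or in zone 3 by first clearing $\mathbf g$. An invalid one is improved by deleting a one from $\mathbf x$, or from $(\mathbf g,\mathbf z)$ if $\mathbf x=\mathbf 0$. Thus the function is unimodal.

*Two rare events.* By Hoeffding's inequality, a sample violates $\|\bar{\mathbf x}-\bar{\mathbf p}\|_\infty\le n^{-1/3}/2$ with probability at most $\exp(-n^{1/4})$. This is negligible in every estimate below. Without such samples, $\bar{\mathbf p}$ moves by at most $n^{-1/3}$ per generation. With $W=\lfloor n^{1/10}\rfloor$, it moves by $o(\Delta)$ in $O(W)$ generations.

Call a generation *active* if some sample is valid or has $\mathbf x=\mathbf 0$. A *fall* is a sequence of $W$ inactive generations. During inactive generations the run agrees with one that selects by $-|\mathbf x|$ alone, and in that run $\mathbf g$ and $\mathbf z$ are neutral. By Lemma 3, after $t\le W$ neutral generations a sample has $\mathbf z=\mathbf 0$ with probability at most

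$$e^{-\alpha t/7}. \tag{6}$$

Hence, with probability $1-o(1)$, no fall within the time limit is immediately followed by a generation containing a valid sample.

*Checkpoints.* Let $C_j$ consist of the points within maximum-norm distance $\Delta$ of the part of segment $j$ with $5\Delta\le w\le10\Delta$.

Suppose that the optimum is sampled and neither rare event has occurred. The first $W$ generations form a fall, because $\bar{\mathbf p}$ is then near the center. The first active generation after the last fall contains a sample with $\mathbf x=\mathbf 0$. From then on, $\bar{\mathbf p}$ stays within $\Delta$ of $\Gamma$.

Disjoint edges of a cube are at maximum-norm distance one. The corresponding points of $\Gamma$ therefore move by less than $5\Delta$ in arc length per generation. So $\bar{\mathbf p}$ visits $C_1,\dots,C_M$ in order, without a fall.

We prove the following claim, with $K_0$ independent of $K$.

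> Given any past with $\bar{\mathbf p}\in C_j$ and $j<M$, a fall occurs before the next visit to $C_{j+1}$ with probability at least $n^{-K_0}$.

Take $K=K_0+2$. A passage starting at a given time then has probability at most $(1-n^{-K_0})^{M-1}\le e^{-n}$. A union bound over starting times proves the lemma.

*The claim for $\lambda\le200\ln n$.* During the next $W$ generations no sample has $\mathbf x=\mathbf 0$. In the first generation, require that the $\mu$ samples ranked best by $-|\mathbf x|$ have $z_1=1$, and that all others have $\mathbf z\ne\mathbf 0$. This has probability at least $n^{-\mu}4^{-\lambda}$.

Afterward require $z_1=1$ in every sample. This has probability at least

$$\prod_{t=1}^W\big[(1-(1-\alpha)^t)(1-1/n)\big]^\lambda=e^{-O(\lambda)}.$$

These events produce a fall.

*The claim for $\lambda>200\ln n$.* Let $I$ be the set of positions outside the moving block. Let $\mathbf u$ be their required values in zone 1 of room $j$, and let $q$ be the probability of sampling $\mathbf u$ on $I$. For the next $2W$ generations, a sample is valid exactly when it agrees with $\mathbf u$. We proceed in four steps.

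1. If $q$ stays below $n^{-A-1}$ for $W$ generations, a fall occurs, apart from an event of probability $o(1)$. We may therefore continue from a time when $q\ge n^{-A-1}$.

2. For $\lceil(\ln n)/\alpha\rceil$ generations, require the first $\mu$ samples to agree with $\mathbf u$. All selected individuals then agree with it. Since $\alpha+(1-\alpha)x\ge x^{1-\alpha}$, each update gives $q'\ge q^{1-\alpha}/4$. The required event thus has probability $n^{-O(1)}$. At its end, all frequencies in $I$ are at the margins corresponding to $\mathbf u$.

3. In each subsequent generation, at least $\lambda/8$ samples agree with $\mathbf u$, except with probability $e^{-\lambda/32}\le n^{-6}$. By (T1), no nonzero element of $\mathcal T$ appears, except with probability $n^{-5}$. Until the mean progress reaches $30\Delta$, selection therefore takes the greatest progress among the samples agreeing with $\mathbf u$.

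   Under this selection rule, the frequency of each target value in the moving block dominates a neutral chain (compare [13]). Indeed, rank the samples while ignoring that bit, with the same tie-breaking order. Each of the best $\mu$ that carries the target value is also selected under the true ranking.

   By Lemma 3, this rule gives expected mean progress $\Omega(n^{-1/10})$ after $\lfloor n^{9/10}\rfloor$ generations. The mean progress thus reaches $30\Delta$ with probability $\Omega(n^{-1/10})$, which exceeds all the error probabilities.

4. For the next $2W$ generations, every valid sample lies in zone 2. Consider the samples that agree with $\mathbf u$ outside $\mathbf g$. As long as the selected individuals are valid, there are at least $\lambda/8$ of these, except with probability $n^{-6}$ per generation. Their number and their progress are independent of their $\mathbf g$ parts. Hence (T2) applies.

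   Once its event has occurred, compare with neutral evolution of $\mathbf g$ and $\mathbf z$. A sample then has independent $\mathbf g$ bits. By Lemma 3 and (T2), an element of $\mathcal T$ appears in the next $\ln^2n$ generations with probability $O(1/\ln n)$. By (6), $\mathbf z=\mathbf 0$ appears in the remaining generations up to $W$ with probability $o(1)$. Thus a fall occurs with probability $1-o(1)$.

Each step has probability $n^{-O(1)}$, with an exponent independent of $K$. ■

We build traps from *cells*, which are disjoint sets of $b=\lfloor n/\ln^8n\rfloor$ bits. Put $\ell=\ln(n/b)\sim8\ln\ln n$. A *pattern* is a set of cells. A string *displays* it if each of these cells contains exactly one one and all other bits are zero.

A *script* lists distinct nonempty patterns $S_t^i$, for $1\le t\le T$ and $1\le i\le\mu$. It uses $O(\ln n)$ cells and has $T=O(\ell^2)$ steps. At the step where a cell first occurs, it must occur in only one pattern. Define $\pi_0(c)=0$ and

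$$\pi_t(c)=(1-\alpha)\pi_{t-1}(c)+\frac\alpha\mu\,\#\{i:c\in S_t^i\}.$$

We require $\Omega(1)\le\pi_t(c)\le1-n^{-1/2}$ from the first occurrence of $c$ onward.

The *cost* $K_t(S)$ is a sum over cells. A cell outside $S$ contributes $-\ln(1-\pi_t(c))$. A cell in $S$ contributes $-\ln\pi_t(c)$ if it has already occurred, and $\ell$ otherwise.

**Lemma 5.** Let $\lambda>200\ln n$. A trap exists if some script satisfies the following conditions.

- **(S1)** $K_0(S_t^i)\ge L+6\ln n$, and $K_{t'}(S_t^i)\ge L+\ell$ for all $t'<t$.
- **(S2)** $\sum_{t,i}(K_{t-1}(S_t^i)-L)=O(\ln n)$.
- **(S3)** $K_T(S)\ge L+\ell$ for $S=\emptyset$ and for every pattern of the script.

*Proof.* Let $\mathcal T$ consist of $\mathbf 0$ and the strings displaying some $S_t^i$, which receive stage $t$. We follow runs in which each cell always uses the bit chosen at its first occurrence. This distinguished bit has frequency $\pi_t(c)+O(1/n)$, and all other bits stay at $1/n$.

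The other bits of a cell have total frequency at most $\ln^{-8}n$. Hence a pattern $S$ is displayed with probability at most $2e^{-K_t(S)}$. It is displayed using the existing distinguished bits with probability at least $e^{-K_t(S)}/5$. In particular, (S1) gives (T1).

At step $t$, require one sample for each $S_t^i$, using distinguished bits, and no other sample of stage at least $t$. By (S1), the last requirement has probability $1-o(1)$. The step therefore has probability

$$\Omega\Big(\prod_ie^{L-K_{t-1}(S_t^i)}\Big).$$

By (S2), the whole script has probability $n^{-O(1)}$.

Changing each final frequency by at most $(\ln^2n)/n$ changes the upper estimate for each used cell by a factor $1+O(\ln^{-6}n)$. By (S3), the probability of $\mathcal T$ is then $O(Te^{-L-\ell})$. This proves (T2). ■

**Theorem 3.** Fix $\mu\ge1$ and $\alpha\in(0,1]$ with $\mu\ge2$ or $\alpha<1/2$. For every polynomially bounded $\lambda\ge\mu$, there is a unimodal function with polynomially many values on which PBIL needs more than $\exp(n^{1/20})$ generations with probability $1-o(1)$. The function and the degree of the polynomial depend on the parameters.

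*Proof.* By Lemmas 4 and 5, it suffices to give a script for $\lambda>200\ln n$. Put $r_1=\lceil(L+6\ln n)/\ell\rceil$.

*Case 1: $\mu\ge2$.* Step $t$ introduces a batch of $\mu$ groups, each with $r_t$ cells. The pattern $S_t^i$ contains group $i$ of this batch, and all groups except group $i$ of every earlier batch.

The frequency of a cell converges geometrically to $\pi_*=1-1/\mu$. The function $-(\mu-1)\ln\pi-\ln(1-\pi)$ has its minimum $\phi>0$ at $\pi_*$. Put

$$N_t=\sum_{s\le t}r_s,\qquad E_t=\sum_{s\le t}r_s(1-\alpha)^{t-s},\qquad D_t=L+3\ell-\phi N_t.$$

For a constant $C$,

$$0\le K_t(S_{t+1}^i)-\phi N_t-r_{t+1}\ell\le CE_t. \tag{7}$$

Since $\pi_*\ge1/2$, using fewer cells of a batch does not lower the cost at frequency $\pi_*$. Thus the empty pattern and all patterns up to step $t$ have cost at least $\phi N_t-CE_t$ at time $t$.

Choose $r_{t+1}=\max\{1,\lceil D_t/\ell\rceil\}$, and stop at the first $T$ with $D_T+CE_T\le2\ell$. This gives (S3).

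The positive part of $D_t$ shrinks by a factor $1-\phi/\ell$ at each step. After $O(\ell^2)$ steps we have $D_t\le\ell$, so subsequent groups have one cell. After $O(\ell)$ more steps, $E_t=O(1)$. Hence $T=O(\ell^2)$, $N_T=O(\ln n)$, and $\sum_tE_t=O(\ln n)$.

Equation (7) gives $K_t(S_{t+1}^i)\ge L+3\ell$. Later patterns with index $i$ agree with this one on the existing batches and contain at least as many unused cells. Every pattern contains at least $r_1$ cells. This proves (S1).

Before stopping, $-D_t<CE_t$. Equation (7) then gives $K_t(S_{t+1}^i)-L\le4\ell+2CE_t$. The first step costs $O(\ln n)$, so (S2) follows.

*Case 2: $\mu=1$ and $\alpha<1/2$.* Put $\kappa=-\ln(1-\alpha)$, so that $\kappa<\ln(1/\alpha)$. Choose $\theta>0$ and then $\eta\in(0,1/2)$ so that each of the following numbers is at least $(1+4\eta)\kappa$:

$$\kappa-\theta\ln(1-\alpha+\alpha^2),\qquad\kappa+\theta\Big(\ln\frac1{2\alpha-\alpha^2}+\ln\frac1\alpha-\kappa\Big),\qquad(1-2\theta)\ln\frac1\alpha. \tag{8}$$

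Let $m$ be a sufficiently large constant. Below, $C$ depends only on $\alpha$. Put

$$J=\lceil m\ell\rceil,\qquad r=\Big\lceil\frac{(1-\eta)L}{\kappa mJ}\Big\rceil,\qquad N=mJr.$$

Then $(1-\eta)L\le\kappa N\le(1-\eta)L+O(\ell)$ and $N\ge m^2\ell$.

For $mJ$ steps, visit $m$ initially empty groups cyclically. At each visit add $r$ cells to the visited group. Also introduce $u_t$ *clock* cells. The pattern $S_t$ consists of the visited group and all clock cells so far.

Set $u_1=r_1$. For $t>1$, let $u_t$ be the least integer at least $\eta L/(2\ell)$ for which $S_t$ satisfies (S1). Then $u_t\le r_1$, and the existing clock cells always cost $O((\ln n)/\ell)$ in total.

A cell whose group was last visited $j$ steps ago has frequency between $\alpha(1-\alpha)^j$ and $(1-\alpha)^j/2$. Consequently, at time $t-1$:

- the groups absent from $S_t$ cost at most $CN/m$;
- each old cell of the visited group costs at most $\ln(1/\alpha)+m\kappa$;
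- the new cells of that group cost $r\ell\le N/m^2$.

We claim that for $t>1$,

$$K_{t-1}(S_t)\le L+O((\ln n)/\ell). \tag{9}$$

If $u_t=\lceil\eta L/(2\ell)\rceil$, the estimates above bound the cost by $\kappa N+CN/m+\eta L/2+O((\ln n)/\ell)$. This proves (9) for large $m$.

Otherwise minimality gives $K_{t-1-j}(S_t)<L+2\ell$ for some $j\ge0$, and only $j\ge1$ needs attention. During those $j$ steps, clock cells of total cost at least $j\eta L/2$ cease to be unused. The cost of the group cells in $S_t$ rises by at most $j\kappa N/m$. Therefore

$$K_{t-1}(S_t)\le L-j\eta L/2+(j\kappa+C)N/m+O((\ln n)/\ell),$$

which again gives (9).

Now partition the $N$ group cells into $A_1,A_2,B$, with $|A_1|=|A_2|=\lfloor\theta N\rfloor$. Append two patterns, with group parts $A_1\cup A_2$ and $A_1\cup B$. Each also contains all earlier clock cells and $r_1$ new ones. They satisfy (S1) and cost $O(\ln n)$. Since there are $O(\ell)$ steps, (9) gives (S2).

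Before these two steps, the group frequencies sum to at most $N/m$. Up to a total error $N/m$, the final frequencies on $A_1,A_2,B$ are therefore

$$2\alpha-\alpha^2,\qquad\alpha-\alpha^2,\qquad\alpha.$$

Every earlier pattern has at most $N/m$ group cells. Up to an error $CN/m$, the final costs of the earlier patterns (including $\emptyset$), the penultimate pattern, and the last pattern are at least $N$ times the three numbers in (8), respectively. For large $m$, all these costs are at least $(1+3\eta)\kappa N\ge L+\ell$. This proves (S3). ■

Finally we show that $\alpha_*$ is the exact constant for Theorem 1.

**Theorem 4.** Let $\mu=1$ and $\lambda=\lceil\sqrt n\rceil$, and fix $0<\alpha<\alpha_*$. The conclusion of Theorem 3 holds under a suitable randomized tie-breaking rule that depends on the history.

*Proof.* By Theorem 3 we may assume $\alpha\ge1/2$. Put $\kappa=-\ln(1-\alpha^2)<\ln(1/\alpha)$. Choose $\beta,\eta>0$ with

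$$\beta\ln(1/\alpha)>1,\qquad(\beta+\eta)\kappa<1-3\eta.$$

Take disjoint sets of cells $B,F,U_1,U_2,U_3$. Their sizes are $|B|=\lfloor\beta L\rfloor$, $|F|=\lfloor\eta L\rfloor$, and $|U_i|=\lceil(L+6\ln n)/\ell\rceil$. Reserve one further *release* bit. Besides $\mathbf 0$, the trap has four stages.

1. Strings displaying $U_1\cup S$, where $S\subseteq B\cup F$ contains at most three quarters of $F$.
2. Strings displaying $U_1\cup U_2\cup F$.
3. Strings displaying $U_1\cup U_2\cup U_3\cup F\cup B$.
4. Strings of stage 1 with the release bit changed to one.

The cells in $U_1$ ensure (T1). In the function of Lemma 4, let all stage 1 individuals in zone 2 of a room tie, regardless of progress. The release bit preserves unimodality. Our special rule acts only on these ties, so it remains to verify (T2) under that rule.

With probability $n^{-O(1)}$ the first winner displays $U_1$. For the next $|B\cup F|$ generations, the rule imitates the following law $Q$. Set the distinguished bits of $U_1$, and one uniformly chosen bit of the next unused cell of $B\cup F$. Independently set the distinguished bit of each used cell of $B\cup F$ with probability

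$$\frac{\alpha+(1-\alpha)\pi}{1+\alpha}\in[1/3,2/3],$$

where $\pi$ is its frequency computed as for a script. All other bits are zero.

This is the Doob transform associated with $h$. For a used cell of $B\cup F$, its likelihood ratio against sampling with probability $\pi$ is exactly

$$e^\kappa h(\pi')/h(\pi), \tag{10}$$

where $\pi'$ is the updated frequency.

Under $Q$ these cells are independent, and their runs of equal values have geometric tails. Thus $-\ln h(\pi)$ has uniformly exponential tails. The cells have consecutive ages and the same law at a given age. The means of $\ln h(\pi')-\ln h(\pi)$ therefore telescope to $O(1)$ when summed over cells. Exponential concentration and a union bound show that, with $Q$-probability $1-o(1)$, throughout this phase:

- all $h(\pi)$ for used cells of $B\cup F$ exceed $n^{-1/2}$, so margins have negligible effect on (10);
- every string has stage 1, and $\sum_{B\cup F}-\ln h(\pi)=O(L)$, summing over used cells;
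- $Q(\mathbf g)/q_{\mathbf g}(\mathbf p)\le\lambda^{1-\eta}$.

In the last bound, $U_1$, the new cell, and the remaining bits contribute only $o(L)$ to the logarithm.

The rule scans the tied samples. It accepts $\mathbf g$ with probability $Q(\mathbf g)/(\lambda^{1-\eta}q_{\mathbf g}(\mathbf p))$ if this is at most one, and rejects it otherwise. It selects the first accepted sample, or a random tied sample if none is accepted. Each admissible $\mathbf g$ is the first accepted with probability at least $Q(\mathbf g)(1-e^{-\lambda^\eta/8})$. A higher stage appears during the phase with probability $O(\lambda(\ln n)/n)=o(1)$. Hence the listed properties hold for PBIL with probability $1-o(1)$.

Next require $J$ winners of stage 2 and then one of stage 3, using distinguished bits. For constant $J$ this has probability $n^{-O(1)}$, by the bound on $\sum-\ln h(\pi)$. The distinguished frequencies in $F$ are then at least $1-(1-\alpha)^J$. Those in $B$ lie in $[\alpha,\alpha+(1-\alpha)^J]$.

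Under any perturbation allowed in (T2), stages 0, 1, and 4 have total probability at most

$$2^{|F|}\big(2(1-\alpha)^J\big)^{|F|/4}.$$

Since $1-\alpha\le\alpha$, each of stages 2 and 3 has probability at most $(\alpha+(1-\alpha)^J+o(1))^{|B|}$. For large $J$ all these bounds are $\lambda^{-1-\Omega(1)}$. This proves (T2). ■

## 7. Conclusions and future work

PBIL with margins has the polynomial-time guarantee of a hill climber when it selects one of $n^{\Theta(1)}$ individuals and uses a fixed learning rate above $(\sqrt5-1)/2$. The guarantee fails for fixed $\alpha<1/2$, for fixed $\alpha$ and $\mu\ge2$, and whenever $\mu/\alpha=\omega(\ln n)$. The stability of local optima does not distinguish these cases. The proofs turn on whether the model stays concentrated enough to reproduce what it has selected.

Several questions remain. With random tie-breaking, the interval $1/2\le\alpha\le\alpha_*$ for $\mu=1$ is undecided. With arbitrary tie-breaking and $\lambda=\lceil\sqrt n\rceil$, only its endpoint $\alpha_*$ is. Unbounded $\mu/\alpha=O(\ln n)$ is covered by neither lower bound. Finally, the number of values in Theorem 3 grows with $\lambda$, and it would be useful to know when a single function defeats every polynomial sample size.
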